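# A Weyl Law for Hidden Diffusions on Compact Manifolds: Estimating Dimension and Volume from the Singular Values of an Integral Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the usual rank conditions, the order of a finite-state hidden Markov model (HMM) equals the rank of an integral operator built from two consecutive observations. This operator is studied here when the hidden process is a smooth elliptic diffusion, reversible or not, on an unknown closed connected manifold, sampled at a fixed step. Its singular values are shown to obey a Weyl law, whose leading term gives the dimension $k$ and the volume $V$ of the manifold and does not involve the emission distributions. These distributions are unknown. They must satisfy an approximation condition, which covers additive noise of arbitrary law, Poisson counts and von Mises angles, and the signal they carry must single out one hidden state in a non-degenerate way. They may coincide outside an arbitrarily small ball. It follows that the thresholding estimator of the order grows as an explicit multiple of $V(\ln n)^{k/2}$. Strongly consistent estimators of $k$ and $V$ are deduced, which return zero and the order for a finite-state HMM satisfying the rank conditions. Conversely, any two analytic reversible diffusions with the same $k$ and $V$ can produce the same law for a pair of observations. In the reversible case, a second lag gives each eigenvalue of the hidden generator at rate $n^{-1/2+o(1)}$.

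## 1 Introduction

In a hidden Markov model (HMM), the observations $Y_1,Y_2,\ldots$ are conditionally independent given an unobserved Markov chain $X_1,X_2,\ldots$, and $Y_t$ is drawn from an emission distribution indexed by $X_t$. When the chain has finitely many states, their number is called the order. In applications, finiteness is often only a convenience, since a heading, a phase or a level of activity varies continuously. Pohle et al. (2017) show by simulation that such variation leads information criteria to add states. Two questions therefore precede the interpretation of an estimated order. Is the hidden space finite? If it is not, what does the estimated order measure?

For finite state spaces, order estimation is well developed. Gassiat and Boucheron (2003) treat finite observation alphabets. Non-parametric emission distributions are identifiable under rank conditions (Gassiat et al., 2016; Alexandrovich et al., 2016), and Lehéricy (2019) obtains consistent estimators of the order in that setting. Building on the work of Kwon and Mbakop (2021) on mixtures, Du Roy de Chaumaray et al. (2022) express the order as the rank of an integral operator attached to $(Y_1,Y_2)$, and estimate it by thresholding empirical singular values. Their estimator is the starting point of this paper.

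Less is known for continuous state spaces. Identifiability holds under injectivity and normalization conditions on the emission operator (Hu and Schennach, 2008; Hu and Shum, 2012). For additive noise of unknown law, Gassiat et al. (2020) estimate the law of the signal consistently. Deconvolution recovers the support of a signal at logarithmic rates, with known noise (Genovese et al., 2012) or, under structural conditions, unknown noise (Capitao-Miniconi et al., 2023). Other methods use direct observation of the diffusion (Gobet et al., 2004), a known hidden process (An et al., 2022), or a state that is almost constant over many observations (Talmon and Coifman, 2013). We know of no earlier estimator of the hidden dimension that is proved consistent at a fixed sampling step without knowledge of the type of emission.

This paper shows that the operator of Du Roy de Chaumaray et al. (2022) answers both questions when the alternative to a finite chain is an elliptic diffusion on a closed connected manifold, observed through emissions satisfying Assumption 2 below. If the manifold has dimension $k$ and volume $V$, then their estimator, with a fixed Laplace kernel and threshold $n^{-1/2}\ln n$, satisfies
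$$
\hat L\sim\frac{V}{(4\pi)^{k/2}\,\Gamma(1+k/2)}\Big(\frac{\ln n}{2}\Big)^{k/2}\qquad\text{almost surely.}
$$
Consistency for a finite chain is the case $k=0$, where the volume is the number of states. Neither the drift, the emissions nor the bandwidth appears in this formula. Moreover, linear independence of the emission distributions, which the finite-state rank identity requires, is not needed. Even if all states outside a small ball have the same emission distribution, $V$ is the volume of the whole manifold. A converse shows that, for analytic reversible diffusions, $k$ and $V$ are the only features that a pair of observations always determines.

Reading geometry from eigenvalues is the theme of Kac (1966). Here the transition operator is seen only through an unknown operator, which may be severely ill-posed and have an infinite-dimensional kernel. The main step of the proof shows that a function which loses a factor $e^{-s}$ in one transition loses at most a further factor $e^{-C\sqrt s\ln(1+s)}$ through the emissions. It combines three existing techniques:

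- logarithmic convexity (Agmon and Nirenberg, 1967), used with weights as in Bardos and Phung (2017);
- elliptic extension and propagation of smallness (Landis and Oleinik, 1974; Lebeau and Robbiano, 1995; Jerison and Lebeau, 1999);
- analytic continuation of a Fourier transform from a small set, as in Gassiat et al. (2020).

Section 2 states the Weyl law and its converse, and defines the estimators. Section 3 gives their non-asymptotic and asymptotic properties. Section 4 treats the hidden spectrum, and Section 5 concludes. The proofs are in the appendices.

## 2 Size of the hidden space and singular values of integral operators

### 2.1 Hidden Markov model

Let $X$ be a stationary Markov process on a space $\mathcal X$, with stationary distribution $\mu$. Given $X$, the observations $Y_1,\ldots,Y_{n+2}\in\mathbb R^d$ are independent and $Y_t$ has distribution $F_{X_t}$. The letters $C$ and $c$ denote positive constants that may depend on the model and on the kernel introduced below, and may change from line to line.

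**Assumption 1.** The space $\mathcal X$ is a smooth compact connected Riemannian manifold without boundary, of dimension $k\ge1$ and volume $V$. The process $X$ has generator $\mathcal L=\Delta+b\cdot\nabla$, where $b$ is a smooth vector field.

Every non-degenerate diffusion with smooth coefficients on such a manifold has this form, the metric being the inverse of the matrix of second-order coefficients. The sampling step is the unit of time. We write $P_t=e^{t\mathcal L}$ and $P=P_1$. These operators act on $L^2(\mu)$, whose norm is $\|\cdot\|$.

The measure $\mu$ has a smooth positive density. Let $A$ be the self-adjoint operator with $\langle Av,v\rangle=\|\nabla v\|^2$, and let $0=\lambda_1<\lambda_2\le\cdots$ be its eigenvalues. Stationarity gives
$$
\mathcal L=-A+\beta\cdot\nabla,
$$
where $\beta$ is smooth and $\beta\cdot\nabla$ is antisymmetric in $L^2(\mu)$. The diffusion is reversible when $\beta=0$.

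**Assumption 2.** There exist smooth maps $\theta:\mathcal X\to\mathbb R^p$ and $w:\mathcal X\to(0,\infty)$, a product $E\subset\mathbb C^p$ of $p$ non-degenerate compact line segments, and $a>0$, with the following properties.

(i) For some $x_0\in\mathcal X$, the differential of $\theta$ at $x_0$ is injective, and $\theta(x)\ne\theta(x_0)$ for all $x\neq x_0$.

(ii) For every $z\in E$ and $R\ge1$, there is an $R$-Lipschitz function $q:\mathbb R^d\to\mathbb C$, vanishing outside the ball of radius $R$, such that
$$
\sup_{x\in\mathcal X}\Big|\int q\,dF_x-w(x)e^{z^\top\theta(x)}\Big|\le CR^{-a}.
$$

None of these objects is known to the statistician. Condition (ii) says that certain exponentials of a signal $\theta(X_t)$ can be estimated from $Y_t$ with small bias at polynomial cost. It holds in standard models for continuous, count, circular and mixed-type data.

**Proposition 1.** *For smooth $\theta$, Assumption 2(ii) holds in each of the following cases.*

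*(a) $Y_t=\theta(X_t)+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d., independent of $X$, with an arbitrary law.*

*(b) $F_x$ is a Poisson distribution with mean $\theta(x)$.*

*(c) $F_x$ is a von Mises distribution on the unit circle of $\mathbb R^2$, with mean direction $\theta(x)$ and fixed concentration $\kappa>0$.*

*(d) $F_x$ has Lebesgue density $w(x)e^{\theta(x)^\top y}f_0(y)$, where $w$ is smooth and $f_0$ is bounded away from zero on some ball.*

*The condition is preserved by concatenating conditionally independent observations, together with their maps $\theta$. It is also preserved by bi-Lipschitz bijections of $\mathbb R^d$.*

Some condition such as (i) is needed, because passing to a finite cover of $\mathcal X$ changes $V$ without changing the law of the data. Condition (i) forces $p\ge k+1$, but it concerns a single state. For example, take coordinates $x^1,\ldots,x^k$ centred at $x_0$, and a smooth non-negative bump $\psi$ supported in a small ball, with a unique maximum at $x_0$. Then $\theta=\psi\cdot(1,x^1,\ldots,x^k)$ satisfies (i). In model (a), the observation is then pure noise whenever $X_t$ lies outside the ball.

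A model is called *regular* if it satisfies Assumptions 1 and 2, or if it is a finite-state HMM with an invertible, irreducible and aperiodic transition matrix $P$ and linearly independent emission distributions. In the second case, we set $k=0$ and let $V$ be the order.

### 2.2 Integral operators

**Assumption 3.** The real kernel $K\in L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$ is normalized by $\|K\|_2=1$, and its Fourier transform satisfies $|\widehat K(u)|\ge c(1+|u|)^{-C}$.

A normalized product of Laplace kernels with any fixed bandwidth is suitable. In model (a), the Fourier condition can be replaced throughout by $\int K\ne0$, which allows Gaussian kernels (see Lemma 6).

Let $T$ be the operator on $L^2(\mathbb R^d)$ defined by
$$
(Tg)(z_2)=\int g(z_1)\,\mathbb E[K(z_1-Y_1)K(z_2-Y_2)]\,dz_1 .
$$
Define $G:L^2(\mu)\to L^2(\mathbb R^d)$ by $G\phi=\mathbb E[\phi(X_1)K(\cdot-Y_1)]$. Then $\|G\|\le1$, and conditional independence gives
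$$
T=GP^*G^*. \tag{1}
$$
Denote the singular values of $T$ by $\sigma_1(T)\ge\sigma_2(T)\ge\cdots$, and put
$$
r_\ell(T)=\Big(\sum_{j\ge\ell}\sigma_j(T)^2\Big)^{1/2},\qquad N(\tau)=\operatorname{card}\{\ell:r_\ell(T)>\tau\},\qquad c_k=\frac1{(4\pi)^{k/2}\Gamma(1+k/2)} .
$$
For a regular finite-state model, $G$ is injective and $P$ is invertible. Hence $T$ has rank $V$, and $N(\tau)=V$ for small $\tau$. The main result extends this identity to positive dimension.

**Theorem 1.** *Under Assumptions 1, 2 and 3, as $j\to\infty$ and $\tau\to0$,*
$$
\ln\frac1{\sigma_j(T)}\sim\Big(\frac{j}{c_kV}\Big)^{2/k}\qquad\text{and}\qquad N(\tau)\sim c_kV\Big(\ln\frac1\tau\Big)^{k/2}. \tag{2}
$$
*If in addition $X$ is reversible, then for all large $j$,*
$$
\lambda_j\le\ln\frac1{\sigma_j(T)}\le\lambda_j+C\sqrt{\lambda_j}\,\ln\lambda_j, \tag{3}
$$
*and the relative error in the second part of (2) is $O\big(\ln\ln(1/\tau)/\sqrt{\ln(1/\tau)}\big)$.*

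This constrains every finite-state fit. Suppose that an HMM with $\ell$ states reproduces the law of $(Y_1,Y_2)$ within total variation distance $\epsilon$. Its operator has rank at most $\ell$ and lies within $2\epsilon$ of $T$ in Hilbert–Schmidt norm. Therefore $\ell\ge N(2\epsilon)\sim c_kV(\ln(1/\epsilon))^{k/2}$.

The next result describes the limits of pairs. Emission distributions are called linearly independent if $\int F_x\,d\nu(x)=0$ implies $\nu=0$ for every finite signed measure $\nu$.

**Theorem 2.** *Consider two reversible diffusions satisfying Assumption 1, with dimensions $k,k'$ and volumes $V,V'$.*

*(i) They can always be given smooth, positive and linearly independent emission densities on $[0,1]$ for which the two laws of $(Y_1,Y_2)$ coincide.*

*(ii) Suppose that the manifolds, metrics and drifts are real-analytic. Then the two laws can be made to coincide with emissions satisfying Assumption 2 if and only if $k=k'$ and $V=V'$.*

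By part (i), linear independence cannot replace Assumption 2 in Theorem 1.

### 2.3 Estimators of the dimension and of the volume

Let $\hat T$ be the integral operator with kernel $n^{-1}\sum_{t=1}^nK(z_1-Y_t)K(z_2-Y_{t+1})$. Its singular values can be computed from $n\times n$ Gram matrices (Kwon and Mbakop, 2021). The order estimator of Du Roy de Chaumaray et al. (2022) is
$$
\hat L(\tau)=\operatorname{card}\{\ell:r_\ell(\hat T)>\tau\}.
$$
For $0<\tau<1$, we use it at two thresholds and define
$$
\hat k(\tau)=\text{the integer nearest to }\ 2\log_2\frac{\hat L(\tau)}{\hat L(\sqrt\tau)},\qquad
\hat V(\tau)=\frac{\hat L(\tau)}{c_{\hat k(\tau)}\,(\ln(1/\tau))^{\hat k(\tau)/2}},
$$
with $\hat k(\tau)=0$ if $\hat L(\sqrt\tau)=0$. No upper bound on the dimension or on the order is used.

## 3 Properties of the estimators

### 3.1 Non-asymptotic results

**Theorem 3.** *Consider a regular model and a kernel satisfying Assumption 3. There exist $c,\tau_0>0$ such that, for all $n\ge1$ and $0<\tau\le\tau_0$, with probability at least $1-2e^{-cn\tau^2}$,*
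$$
N(2u)\le\hat L(u)\le N(u/2)\quad\text{for all }u\ge\tau,\qquad\text{and}\qquad\hat k(\tau)=k .
$$

The constants depend on the model. This is unavoidable, because no method can detect a direction in which the hidden process mixes too quickly.

**Proposition 2.** *Let $X$ and $\theta$ satisfy Assumptions 1 and 2(i). Let $U$ be an independent stationary diffusion on $\mathbb R/2\pi\mathbb Z$ with generator $\lambda\,\partial^2$, where $\lambda\ge1$. The additive model*
$$
Y_t=(\theta(X_t),\cos U_t,\sin U_t)+\varepsilon_t
$$
*is regular of dimension $k+1$. The law of $m$ consecutive observations is within total variation distance $\sqrt{2m}\,e^{-\lambda}$ of their law under a fixed regular model of dimension $k$.*

In this example, a mode with $e^{-\lambda}=o(n^{-1/2})$ is invisible to every test. The threshold used next is at that level, up to a logarithm.

### 3.2 Asymptotic results

**Corollary 1.** *Under the conditions of Theorem 3, let $\tau_n=n^{-1/2}\ln n$. Almost surely, $\hat k(\tau_n)=k$ for all large $n$, and*
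$$
\hat V(\tau_n)\to V,\qquad \hat L(\tau_n)\sim c_kV\Big(\frac{\ln n}2\Big)^{k/2}.
$$
*If $k=0$, then $\hat V(\tau_n)$ eventually equals the order. For a reversible diffusion, $\hat V(\tau_n)-V=O(\ln\ln n/\sqrt{\ln n})$ almost surely.*

In particular, checking whether $\hat k(\tau_n)=0$ decides consistently, among regular models, between finitely many hidden states and a continuum.

## 4 Estimating the hidden spectrum

For reversible diffusions, a second lag gives individual eigenvalues at an almost parametric rate. Comparing two lagged correlation operators is a classical device (Lüscher and Wolff, 1990). Its statistical accuracy is established here with infinitely many modes and unknown emissions.

For $i=1,2$, let $\hat S_i$ be the symmetric part of the operator with kernel $n^{-1}\sum_{t=1}^nK(z_1-Y_t)K(z_2-Y_{t+i})$. Let $e^{-\hat\lambda_1}\ge e^{-\hat\lambda_2}\ge\cdots$ be the positive eigenvalues of
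$$
(\hat S_1+2\tau I)^{-1/2}(\hat S_2-\tau I)(\hat S_1+2\tau I)^{-1/2}.
$$
There are finitely many, and the remaining $\hat\lambda_j$ are set to $+\infty$. If $\hat S_1+2\tau I$ is not positive definite, all the $\hat\lambda_j$ are set to $+\infty$.

**Theorem 4.** *Suppose that Assumptions 1, 2 and 3 hold and that $X$ is reversible. For $0<\tau\le e^{-3}$, with probability at least $1-4e^{-cn\tau^2}$, we have $\hat\lambda_j\ge\lambda_j$ for every $j$, and*
$$
\hat\lambda_j-\lambda_j\le\tau\exp\Big(2\lambda_j+C\sqrt{\ln(1/\tau)}\,\ln\ln(1/\tau)\Big)
$$
*for every $j$ such that the right-hand side is at most one.*

**Corollary 2.** *Under the conditions of Theorem 4, take $\tau=\tau_n$. For every fixed $j$, almost surely $|\hat\lambda_j-\lambda_j|\le n^{-1/2+o(1)}$.*

*Suppose moreover that $k=2$ and $b=0$. Put $\hat\Theta(t)=\sum_je^{-t\hat\lambda_j}$ and $t_n=(\ln n)^{-1/2}$. Then $12\hat\Theta(2t_n)-6\hat\Theta(t_n)$ converges almost surely to the Euler characteristic of $\mathcal X$.*

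Thus, under Assumption 2, two lags distinguish Brownian motion on a round sphere from Brownian motion on a flat torus of the same area. By Theorem 2, one lag need not.

## 5 Conclusion

The identity between rank and order is the zero-dimensional case of a Weyl law. For regular models, the same singular values tell whether the hidden space is finite and give its dimension and size.

The results do not cover non-compact spaces, boundaries, jumps, finite observation alphabets, or additive signals with at most $k$ coordinates. Consistency is pointwise, and we have not proved that the logarithmic rate for the volume is optimal. The number of usable singular values grows slowly with $n$, and no claim is made about accuracy at moderate sample sizes.

## References

S. Agmon and L. Nirenberg (1967). Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.* 20.

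G. Alexandrovich, H. Holzmann and A. Leister (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika* 103.

Q. An, Y. Kevrekidis, F. Lu and M. Maggioni (2022). Unsupervised learning of observation functions in state-space models by nonparametric moment methods. arXiv:2207.05242.

C. Bardos and K. D. Phung (2017). Observation estimate for kinetic transport equations by diffusion approximation. *C. R. Math.* 355.

J. Capitao-Miniconi, E. Gassiat and L. Lehéricy (2023). Support and distribution inference from noisy data. Preprint.

M. Du Roy de Chaumaray, S. El Kolei, M.-P. Etienne and M. Marbac (2022). Estimation of the order of non-parametric hidden Markov models using the singular values of an integral operator. arXiv:2210.03559.

E. Gassiat and S. Boucheron (2003). Optimal error exponents in hidden Markov models order estimation. *IEEE Trans. Inform. Theory* 49.

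E. Gassiat, A. Cleynen and S. Robin (2016). Inference in finite state space non parametric hidden Markov models and applications. *Stat. Comput.* 26.

E. Gassiat, S. Le Corff and L. Lehéricy (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Mach. Learn. Res.* 21.

C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40.

E. Gobet, M. Hoffmann and M. Reiss (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32.

I. Gohberg and M. Krein (1969). *Introduction to the Theory of Linear Nonselfadjoint Operators*. AMS.

L. Hörmander (1968). The spectral function of an elliptic operator. *Acta Math.* 121.

V. Isakov (2006). *Inverse Problems for Partial Differential Equations*, 2nd ed. Springer.

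D. Jerison and G. Lebeau (1999). Nodal sets of sums of eigenfunctions. In *Harmonic Analysis and Partial Differential Equations*. Univ. Chicago Press.

M. Kac (1966). Can one hear the shape of a drum? *Amer. Math. Monthly* 73.

C. Kwon and E. Mbakop (2021). Estimation of the number of components of nonparametric multivariate finite mixture models. *Ann. Statist.* 49.

E. Landis and O. Oleinik (1974). Generalized analyticity and some related properties of solutions of elliptic and parabolic equations. *Russian Math. Surveys* 29.

G. Lebeau and L. Robbiano (1995). Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations* 20.

L. Lehéricy (2019). Consistent order estimation for nonparametric hidden Markov models. *Bernoulli* 25.

M. Lüscher and U. Wolff (1990). How to calculate the elastic scattering matrix in two-dimensional quantum field theories by numerical simulation. *Nuclear Phys. B* 339.

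H. McKean and I. Singer (1967). Curvature and the eigenvalues of the Laplacian. *J. Differential Geom.* 1.

I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

J. Pohle, R. Langrock, F. van Beest and N. Schmidt (2017). Selecting the number of states in hidden Markov models. arXiv:1701.08673.

R. Seeley (1969). Eigenfunction expansions of analytic functions. *Proc. Amer. Math. Soc.* 21.

R. Talmon and R. Coifman (2013). Empirical intrinsic geometry for nonlinear modeling and time series filtering. *Proc. Natl. Acad. Sci. USA* 110.

## Appendix A. Preliminary results

Assumption 1 is in force in Lemmas 1 to 7. The first two lemmas are classical, and the others are proved in Appendix C.

**Lemma 1 (eigenvalue asymptotics).**

*(i) (Hörmander, 1968.) We have $\lambda_j=(j/(c_kV))^{2/k}+O(j^{1/k})$.*

*(ii) (Keldysh's theorem; Gohberg and Krein, 1969, Chapter V, §11.) Let $B_0$ be self-adjoint and positive definite, with compact inverse and eigenvalue counting function asymptotic to a positive multiple of a positive power. Let $B_1B_0^{-1}$ be compact. Then the moduli of the eigenvalues of $B_0+B_1$, counted with algebraic multiplicity, have the same asymptotic counting function.*

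**Lemma 2 (Hölder stability of the elliptic Cauchy problem).** *Let $\omega\subset\mathcal X$ be open and non-empty. There exist $C>0$ and $\vartheta\in(0,1)$ such that every smooth solution of $(\partial_y^2+\mathcal L)U=0$ on $\mathcal X\times(-3,3)$ with $U(\cdot,0)=0$ satisfies*
$$
\|U\|_{L^2(\mathcal X\times(-1,1))}\le C\,\|U\|_{L^2(\mathcal X\times(-3,3))}^{1-\vartheta}\,\|\partial_yU(\cdot,0)\|_{L^2(\omega)}^{\vartheta}.
$$

This is the interpolation inequality of Lebeau and Robbiano (1995), obtained by chaining the local Cauchy estimate with three-ball inequalities. These estimates hold for second-order elliptic operators with smooth real principal part and bounded lower-order terms (Isakov, 2006, Chapter 3).

**Lemma 3.** *We have $\ln(1/\sigma_j(P))\sim\lambda_j$.*

For $s\ge1$, a non-zero real function $\phi$ is called *$s$-slow* if $\phi=Pf$ with $\|f\|\le e^s\|\phi\|$. The next lemma bounds the oscillations of such a function, even after it has been localized by an exponential weight.

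**Lemma 4.** *Let $h$ be a smooth real function on $\mathcal X$. There is a constant $C$ such that, for every $s\ge1$ and every $s$-slow $\phi=Pf$,*

*(i) $\|P_{1-\delta}f\|\le e^{Cs\delta}\|\phi\|$ for $0\le\delta\le1/2$;*

*(ii) $\|\nabla(e^{\rho h}\phi)\|\le C\rho\,\|e^{\rho h}\phi\|$ for all $\rho\ge\sqrt s$.*

**Lemma 5.** *For every non-empty open set $\omega$, there is a constant $C$ such that every $s$-slow $\phi$ satisfies $\|\phi\|_{L^2(\omega)}\ge e^{-C\sqrt s}\|\phi\|$.*

With the notation of Assumption 2, define the entire function
$$
H_\phi(z)=\int w\,e^{z^\top\theta}\phi\,d\mu,\qquad z\in\mathbb C^p .
$$

**Lemma 6.** *Under Assumptions 2 and 3, $\sup_E|H_\phi|\le C\|G\phi\|_2^{\,c}$ whenever $\|\phi\|\le1$. In model (a), this holds for a suitable $E$ as soon as $\int K\neq0$.*

**Lemma 7.** *Under Assumptions 2 and 3, there is a constant $C$ such that every $s$-slow $\phi$ satisfies*
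$$
\|G\phi\|_2\ge e^{-\gamma(s)}\|\phi\|,\qquad\text{where }\gamma(s)=C\sqrt s\,\ln(1+s).
$$
*The same holds when $P$ is replaced by $P^*$ or by $P_{1/2}$ in the definition of slow functions.*

**Lemma 8.** *For a regular model, $\mathbb P(\|\hat T-T\|_{HS}>u)\le2e^{-cnu^2}$ for all $u>0$. The same bound holds for the operators built from $(Y_t,Y_{t+2})$.*

## Appendix B. Proofs of the main results

**Proof of Proposition 1.** It suffices to treat large $R$, since $q=0$ handles bounded $R$. Lipschitz constants and support radii of size $R^C$ are also sufficient, after decreasing $a$. Let $\psi$ be a Lipschitz function with values in $[0,1]$, equal to one on the ball of radius $1/2$ and to zero outside the unit ball. In (a), (b) and (c), take $w=1$.

(a) Choose $u_0>0$ such that $|\mathbb Ee^{iu^\top\varepsilon_1}|\ge3/4$ on $[-u_0,u_0]^p$, and let $E=i[-u_0,u_0]^p$. For large $R$, the number $m_R(u)=\mathbb E[e^{iu^\top\varepsilon_1}\psi(\varepsilon_1/R)]$ has modulus at least $1/2$ on this cube. Take $q(y)=e^{iu^\top y}\psi(y/R)/m_R(u)$. Since $\theta$ is bounded,
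$$
|\psi((\theta(x)+\varepsilon_1)/R)-\psi(\varepsilon_1/R)|\le C/R,
$$
so $\int q\,dF_x=e^{iu^\top\theta(x)}+O(1/R)$ uniformly.

(b) Take $E=[-1/2,0]$ and $q(y)=(1+z)^{|y|}\psi(y/R)$. Without the cutoff, the integral equals $e^{z\theta(x)}$. The cutoff changes it by $O(1/R)$, by Markov's inequality.

(c) Take $E=[0,\kappa/4]^2$ and write $z=|z|(\cos\alpha,\sin\alpha)$. In the angular coordinate $y$, set
$$
q(y)=I_0(\kappa)\sum_{m\in\mathbb Z}\frac{I_{|m|}(|z|)}{I_{|m|}(\kappa)}e^{im(y-\alpha)},
$$
where the $I_m$ are modified Bessel functions. Their power series show that the ratios are at most $2^{-|m|}$. Hence $q$ extends to a compactly supported Lipschitz function on the plane, uniformly in $z$. The expansion $e^{r\cos y}=\sum_mI_{|m|}(r)e^{imy}$ gives $\int q\,dF_x=e^{z^\top\theta(x)}$.

(d) Let $E$ be a cube in the interior of the given ball. Take
$$
q(y)=\psi(R(y-z))\Big/\int\psi(R(y'-z))f_0(y')\,dy'.
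$$
The denominator is at least $cR^{-p}$. The integral $\int q\,dF_x$ is $w(x)$ times an average of $e^{\theta(x)^\top y}$ over $|y-z|\le1/R$, so the error is $O(1/R)$.

For concatenations, multiply the functions $q$. For a bi-Lipschitz bijection $\Psi$, use $q\circ\Psi^{-1}$. ∎

**Proof of Theorem 1.** Put $s_j=\ln(1/\sigma_j(P))$. By (1), $\sigma_j(T)\le e^{-s_j}$.

For the lower bound, take $j$ so large that $s_j\ge1$. On the span of the first $j$ right singular functions of $P$, we have $\|Pf\|\ge e^{-s_j}\|f\|$. Lemma 7 and the max–min principle give
$$
\sigma_j(GP)\ge e^{-s'_j},\qquad\text{where }s'_j=s_j+\gamma(s_j).
$$
The adjoint $P^*G^*$ has the same singular values. There is therefore a $j$-dimensional subspace of $L^2(\mathbb R^d)$ on which
$$
\|P^*G^*g\|\ge e^{-s_j'}\|g\|_2\ge e^{-s_j'}\|G^*g\|.
$$
For non-zero $g$ in this subspace, $P^*G^*g$ is $s'_j$-slow for $P^*$. A second application of Lemma 7 gives $\|Tg\|_2\ge e^{-s_j'-\gamma(s_j')}\|g\|_2$. Since $s_j'\le Cs_j$, we obtain
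$$
s_j\le\ln(1/\sigma_j(T))\le s_j+C\sqrt{s_j}\,\ln(1+s_j). \tag{4}
$$
The first part of (2) now follows from Lemmas 1 and 3. In the reversible case $s_j=\lambda_j$, so (4) gives (3).

Grouping the eigenvalues into unit intervals shows that, for $t\ge1$,
$$
\sum_{j\ge\ell}e^{-t\lambda_j}\le C(1+\lambda_\ell)^{k/2}e^{-t\lambda_\ell}.
$$
Together with $r_\ell(T)\ge\sigma_\ell(T)$, this yields $\ln(1/r_\ell(T))\sim\lambda_\ell$. In the reversible case it yields, by (3) and Lemma 1(i),
$$
\sqrt{\ln(1/r_\ell(T))}=(\ell/(c_kV))^{1/k}+O(\ln\ell).
$$
Both claims on $N(\tau)$ follow from $r_{N(\tau)}(T)>\tau\ge r_{N(\tau)+1}(T)$. ∎

**Proof of Theorem 2.** Let $(\phi_j)$ be orthonormal eigenfunctions of $A$, with $\phi_1=1$. Primes refer to the second diffusion. On $[0,1]$, let $e_1=1$ and $e_j(y)=\sqrt2\cos(\pi(j-1)y)$ for $j\ge2$. Put $\alpha_1=1$ and, for $j\ge2$ and some $\delta>0$,
$$
\Lambda_j=\max(\lambda_j,\lambda_j')+2j^{1/k},\qquad \alpha_j=\delta e^{(\lambda_j-\Lambda_j)/2}.
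$$
Define $f_x(y)=\sum_{j\ge1}\alpha_j\phi_j(x)e_j(y)$. Define $\alpha_j'$ and $f_x'$ in the same way, with the same $\Lambda_j$ and $\delta$.

For $j\ge2$ we have $\alpha_j,\alpha_j'\le\delta e^{-j^{1/k}}$, while each $C^m$ norm of the eigenfunctions grows polynomially in $j$. For small $\delta$, both families therefore consist of smooth positive probability densities. They are linearly independent, because all the coefficients are non-zero and the eigenfunctions span a dense subspace of the continuous functions. In both models, $(Y_1,Y_2)$ has density
$$
1+\delta^2\sum_{j\ge2}e^{-\Lambda_j}e_j(y_1)e_j(y_2).
$$
This proves (i).

Necessity in (ii) follows from Theorem 1. Conversely, suppose that $k=k'$ and $V=V'$. Lemma 1(i) gives $|\lambda_j-\lambda'_j|\le Cj^{1/k}$, so $\alpha_j\ge e^{-Cj^{1/k}}$.

The eigenfunctions are analytic and their span is dense in $C^1(\mathcal X)$. Hence finitely many of them define an analytic embedding $\theta$ into some $\mathbb R^p$, and Assumption 2(i) holds. Take $w=1$ and $E=[0,1]^p$. Cauchy estimates give $\|A^me^{z^\top\theta}\|\le C^{m+1}(2m)!$ uniformly in $z\in E$. Optimizing in $m$, as in Seeley (1969), shows that $d_j(z)=\int e^{z^\top\theta}\phi_j\,d\mu$ satisfies $|d_j(z)|\le Ce^{-cj^{1/k}}$.

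For large $R$, let $J=\lceil(\ln R)^k\rceil$ and $q=\sum_{j\le J}d_j(z)e_j/\alpha_j$, extended to $\mathbb R$ with a fixed cutoff. Its Lipschitz constant is at most $R^C$, and
$$
\int q\,dF_x=\sum_{j\le J}d_j(z)\phi_j(x)=e^{z^\top\theta(x)}+O(R^{-c})
$$
uniformly in $x$ and $z$. This gives Assumption 2(ii). The same argument applies to the second model. ∎

**Proof of Theorem 3 and Corollary 1.** The quantity $r_\ell$ is the Hilbert–Schmidt distance to the set of operators of rank less than $\ell$, so it is 1-Lipschitz. The bounds on $\hat L(u)$ therefore hold on the event $\|\hat T-T\|_{HS}\le\tau/2$, whose probability is controlled by Lemma 8. On this event, for small $\tau$,
$$
\frac{N(2\tau)}{N(\sqrt\tau/2)}\le\frac{\hat L(\tau)}{\hat L(\sqrt\tau)}\le\frac{N(\tau/2)}{N(2\sqrt\tau)} .
$$
The second part of (2) holds for every regular model, including $k=0$. Both bounds thus tend to $2^{k/2}$ as $\tau\to0$, which proves the theorem.

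Since $\sum_ne^{-c(\ln n)^2}<\infty$, the event with $\tau=\tau_n$ almost surely holds for all large $n$. The corollary then follows from Theorem 1, or from $N(u)=V$ for small $u$ when $k=0$. ∎

**Proof of Proposition 2.** The model is regular by Proposition 1(a), with distinguished state $(x_0,0)$. Replace the $U_t$ by i.i.d. uniform angles. They then become part of the additive noise, and the resulting model is regular of dimension $k$, with signal $(\theta,0,0)$.

Relative to the uniform law, the transition density of $U$ is $1+2\sum_{l\ge1}e^{-\lambda l^2}\cos(l(u'-u))$. Its chi-square divergence from the uniform law is $2\sum_{l\ge1}e^{-2\lambda l^2}\le3e^{-2\lambda}$. By the chain rule and data processing, the Kullback–Leibler divergence between the two laws of $m$ observations is at most $3me^{-2\lambda}$. Pinsker's inequality concludes. ∎

**Proof of Theorem 4.** Put $Z=P_{1/2}G^*$. By reversibility, the expectations of $\hat S_1$ and $\hat S_2$ are $S_1=Z^*Z$ and $S_2=Z^*PZ$. We work on the event where $\|\hat S_i-S_i\|\le\tau$ for $i=1,2$, whose probability is controlled by Lemma 8. Inequalities between operators are understood as inequalities between quadratic forms.

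For $t>0$, the max–min principle shows that $e^{-\hat\lambda_j}\ge t$ if and only if
$$
\hat S_2-\tau I\ge t(\hat S_1+2\tau I)\quad\text{on some $j$-dimensional subspace.} \tag{5}
$$
On such a subspace, $S_2\ge t(S_1+\tau I)$. Thus $Z$ is injective there, and $P\ge tI$ on the image of the subspace. This gives $e^{-\lambda_j}\ge t$, and hence $\hat\lambda_j\ge\lambda_j$.

For the other bound, put $s=\ln(1/\tau)$, $\eta=10\tau e^{\lambda_j}$ and $\epsilon=\eta e^{2\gamma(s)}$. For any $f$, either $\|P_{1/2}f\|\le\tau\|f\|$, or Lemma 7 applies to $P_{1/2}f$. Since $\tau^2\le\eta$, it follows that
$$
P\le e^{2\gamma(s)}(ZZ^*+\eta I),
$$
and therefore $P_{1/2}(ZZ^*+\eta I)^{-1}P_{1/2}\le e^{2\gamma(s)}I$. Let $B=P_{1/2}Z(S_1+\eta I)^{-1/2}$. Then
$$
BB^*=P-\eta P_{1/2}(ZZ^*+\eta I)^{-1}P_{1/2}\ge P-\epsilon I .
$$

Suppose that $\epsilon\le e^{-\lambda_j}/2$, and set $t=e^{-\lambda_j}-\epsilon$. The operators $B^*B$ and $BB^*$ have the same positive eigenvalues, so $S_2\ge t(S_1+\eta I)$ on some $j$-dimensional subspace. Since $t\eta\ge5\tau$ and $t\le1$, on that subspace
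$$
\hat S_2-\tau I\ge tS_1+3\tau I\ge t(\hat S_1+2\tau I).
$$
By (5),
$$
\hat\lambda_j-\lambda_j\le-\ln(1-\epsilon e^{\lambda_j})\le2\epsilon e^{\lambda_j}=20\tau e^{2\lambda_j+2\gamma(s)} .
$$
The supposition on $\epsilon$ holds exactly when the last expression is at most one. As $s\ge3$, we have $20e^{2\gamma(s)}\le e^{C\sqrt s\ln s}$, and the theorem follows. ∎

**Proof of Corollary 2.** The first claim follows from Theorem 4 and the Borel–Cantelli lemma.

For the second, let $\Theta(t)=\sum_je^{-t\lambda_j}$, and let $\chi$ be the Euler characteristic. McKean and Singer (1967) give $\Theta(t)=V/(4\pi t)+\chi/6+O(t)$ as $t\to0$. Thus $12\Theta(2t)-6\Theta(t)\to\chi$. For $t\in\{t_n,2t_n\}$, split the sum at $\lambda_j=(\ln n)/5$. There are $O(\ln n)$ eigenvalues below this level. By Theorem 4, almost surely for large $n$,
$$
0\le\Theta(t)-\hat\Theta(t)\le n^{-1/10+o(1)}+e^{-t(\ln n)/10}\,\Theta(t/2).
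$$
The right-hand side tends to zero. ∎

## Appendix C. Proofs of the preliminary lemmas

**Proof of Lemma 3.** Put $s_j=\ln(1/\sigma_j(P))$. Let $f_1,\ldots,f_j$ be the first $j$ right singular functions of $P$, and let $D(t)$ be the Gram determinant of $P_tf_1,\ldots,P_tf_j$. If $g_1,\ldots,g_j$ is an orthonormal basis of the span of these functions, then
$$
(\ln D)'(t)=2\sum_{i\le j}\langle\mathcal Lg_i,g_i\rangle=-2\sum_{i\le j}\langle Ag_i,g_i\rangle\le-2\sum_{i\le j}\lambda_i
$$
as long as $D(t)>0$, by Ky Fan's principle. Hence $\sum_{i\le j}s_i\ge\sum_{i\le j}\lambda_i$.

Let $\zeta_1,\zeta_2,\ldots$ be the eigenvalues of $-\mathcal L$, repeated according to algebraic multiplicity and ordered by modulus. Lemma 1, with $B_0=A+I$ and $B_1=-\beta\cdot\nabla-I$, gives $|\zeta_i|\sim\lambda_i$. There is a complex $j$-dimensional invariant subspace on which $-\mathcal L$ has eigenvalues $\zeta_1,\ldots,\zeta_j$. The determinant of $P$ on this subspace has modulus at most $\prod_{i\le j}\sigma_i(P)$. Hence $\sum_{i\le j}s_i\le\sum_{i\le j}|\zeta_i|$.

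The partial sums of $(s_i)$ and $(\lambda_i)$ are therefore equivalent. Since $(s_i)$ is non-decreasing, $s_j$ lies between its averages over $((1-\epsilon)j,j]$ and over $(j,(1+\epsilon)j]$. Using Lemma 1(i), let $j\to\infty$ and then $\epsilon\to0$. ∎

**Proof of Lemma 4.** For $\rho\ge0$, put $\bar\rho=1+\rho$ and $v(t)=e^{\rho h}P_tf$. This function is smooth and non-zero for $0<t\le1$. Let $\operatorname{div}$ denote the divergence with respect to $\mu$, and define
$$
W=\beta-2\rho\nabla h,\qquad Q=\rho^2|\nabla h|^2-\rho\mathcal Lh-\tfrac12\operatorname{div}W .
$$
Then $v'=-\mathcal Sv+\mathcal Dv$, where $\mathcal S=A-Q$ is symmetric and $\mathcal D=W\cdot\nabla+\frac12\operatorname{div}W$ is antisymmetric. Moreover, $\|W\|_{C^2}\le C\bar\rho$ and $\|Q\|_{C^1}\le C\bar\rho^2$.

Let $\mathcal N=\langle\mathcal Sv,v\rangle/\|v\|^2$. Then $(\ln\|v\|)'=-\mathcal N$, and the Cauchy–Schwarz inequality gives
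$$
\mathcal N'=\frac{-2\|\mathcal Sv\|^2+2\langle\mathcal Sv,\mathcal Dv\rangle}{\|v\|^2}+2\mathcal N^2\le\frac{2\langle\mathcal Sv,\mathcal Dv\rangle}{\|v\|^2}.
$$
Integration by parts yields
$$
\langle Av,\mathcal Dv\rangle=\int\Big(\nabla v\cdot\nabla_{\nabla v}W+\tfrac12v\,\nabla v\cdot\nabla\operatorname{div}W\Big)d\mu,
$$
$$
\langle Qv,\mathcal Dv\rangle=-\tfrac12\int v^2\,W\cdot\nabla Q\,d\mu .
$$
Consequently $\langle\mathcal Sv,\mathcal Dv\rangle\le C\bar\rho\,(\|\nabla v\|^2+\bar\rho^2\|v\|^2)$.

Choose $C_0$, independent of $\rho$, such that $C_0\bar\rho^2\ge\|Q\|_\infty+\bar\rho^2$. The function $M=\mathcal N+C_0\bar\rho^2$ satisfies
$$
M\ge\|\nabla v\|^2/\|v\|^2+\bar\rho^2\qquad\text{and}\qquad M'\le C\bar\rho M .
$$
Fix $t\in[1/2,1]$ and put $t_-=t-1/(2\bar\rho)$. By Gronwall's inequality, $M\ge cM(t)$ on $(t_-,t]$. Integrating over this interval gives
$$
M(t)\le C\bar\rho\Big(\ln\frac{\|v(t_-)\|}{\|v(t)\|}+C_0\bar\rho\Big). \tag{6}
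$$

First take $\rho=0$. Since $\|P_tf\|$ is non-increasing, the logarithm in (6) is at most $s$. Thus $\mathcal N\le Cs$ on $[1/2,1]$, and integration gives (i).

Next take $\rho\ge\sqrt s$ and $t=1$. By (i), the logarithm is at most $2\rho\|h\|_\infty+Cs/\bar\rho\le C\rho$. Thus $M(1)\le C\rho^2$, which gives (ii). ∎

**Proof of Lemma 5.** Normalize $\|\phi\|=1$. The semigroup is analytic, so $\|\mathcal LP_t\|\le C/t$ for $0<t\le1$. With $\delta=1/(2\sqrt s)$, Lemma 4(i) gives, for $m\ge1$,
$$
\|\mathcal L^m\phi\|=\|(\mathcal LP_{\delta/m})^mP_{1-\delta}f\|\le(Cm\sqrt s)^me^{C\sqrt s}.
$$
Define
$$
U(\cdot,y)=\sum_{m\ge0}\frac{y^{2m+1}}{(2m+1)!}(-\mathcal L)^m\phi .
$$
Since $m^m/(2m+1)!\le e^m/m!$, the series converges and $\|U\|_{L^2(\mathcal X\times(-3,3))}\le e^{C\sqrt s}$. Its sum solves $(\partial_y^2+\mathcal L)U=0$ in the sense of distributions, and is therefore smooth. It satisfies $U(\cdot,0)=0$ and $\partial_yU(\cdot,0)=\phi$. Interior elliptic regularity and Lemma 2 give
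$$
1=\|\phi\|\le C\|U\|_{L^2(\mathcal X\times(-1,1))}\le e^{C\sqrt s}\|\phi\|_{L^2(\omega)}^{\vartheta},
$$
which proves the lemma. ∎

**Proof of Lemma 6.** The signed measure $\nu=\int\phi(x)F_x\,d\mu(x)$ has total variation norm at most one, and $G\phi=K*\nu$. Fix $z\in E$ and $R\ge1$, and let $q$ be given by Assumption 2. Then $|H_\phi(z)-\int q\,d\nu|\le CR^{-a}$ and $\|q\|_2\le CR^{2+d/2}$.

Fix a Schwartz function of integral one whose Fourier transform is supported in the unit ball. Let $q_\delta$ be the convolution of $q$ with this function rescaled to width $\delta=R^{-1-a}$. Then $\|q-q_\delta\|_\infty\le CR^{-a}$. Fourier inversion and Assumption 3 give
$$
\Big|\int q_\delta\,d\nu\Big|\le C\|q\|_2\,\delta^{-C}\|K*\nu\|_2 .
$$
Hence $|H_\phi(z)|\le CR^{-a}+CR^{a'}\|G\phi\|_2$ for some $a'>0$. Take $R=\|G\phi\|_2^{-1/(a+a')}$, or let $R\to\infty$ if $G\phi=0$.

In model (a), take $w=1$ and $E=i[-u_0,u_0]^p$, where $u_0$ is so small that neither $\widehat K$ nor the characteristic function of the noise vanishes on the cube. Plancherel's identity gives
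$$
\|G\phi\|_2^2\ge c\int_{[-u_0,u_0]^p}|H_\phi(iu)|^2du\ge c\,\big(\sup\nolimits_E|H_\phi|\big)^{p+2}.
$$
The last step uses that $u\mapsto H_\phi(iu)$ is bounded and Lipschitz, uniformly in $\phi$. ∎

**Proof of Lemma 7.** Normalize $\|\phi\|=1$. By Lemma 6, it suffices to prove that
$$
\sup\nolimits_E|H_\phi|\ge e^{-C\sqrt s\ln(1+s)}. \tag{7}
$$
Translating $\theta$ multiplies $|H_\phi|$ by a factor that is bounded above and below on $E$. We may therefore assume that $\theta(x_0)=0$.

*Step 1: localization near $x_0$.* After reordering the coordinates, $\bar\theta=(\theta_1,\ldots,\theta_k)$ is a chart on a neighbourhood $\omega$ of $x_0$. Since $\theta$ vanishes only at $x_0$, there is $\eta>0$ such that the compact set $\{|\theta|^2\le2\eta\}$ lies in $\omega$. Let $\psi\in C_c^\infty(\omega)$ take values in $[0,1]$ and equal one on this set. Put
$$
\rho=C_1\sqrt s,\qquad v=e^{-\rho|\theta|^2}\phi,
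$$
where $C_1\ge1$ is a large constant. Apply Lemma 5 to the open set $\{|\theta|^2<\eta\}$. For $C_1$ large enough,
$$
\|\psi v\|\ge e^{-\rho\eta-C\sqrt s}\ge e^{-3\rho\eta/2},\qquad\|(1-\psi)v\|\le e^{-2\rho\eta}. \tag{8}
$$
In particular, $\|v\|\le2\|\psi v\|$.

*Step 2: a large Fourier coefficient.* Let $\tilde v$ be the Lebesgue density on $\mathbb R^k$ of the image of $\psi wv\,d\mu$ under $\bar\theta$. Then $\|\tilde v\|_2\ge c\|v\|$. Lemma 4(ii), with $h=-|\theta|^2$, gives $\|\nabla\tilde v\|_2\le C\rho\|\tilde v\|_2$. These constants do not depend on $C_1$.

By Plancherel's identity, at least half of the squared norm of the Fourier transform of $\tilde v$ lies in a ball of radius $C\rho$. Hence some $\xi\in\mathbb R^k$ with $|\xi|\le C\rho$ satisfies
$$
\Big|\int e^{i\xi^\top\bar\theta}\psi wv\,d\mu\Big|\ge c\rho^{-k/2}e^{-3\rho\eta/2}.
$$
By (8), removing $\psi$ changes this integral by at most $Ce^{-2\rho\eta}$. Pad $\xi$ with zeros to obtain a vector of $\mathbb R^p$. Since $\rho\ge C_1$, we can fix $C_1$ so large that
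$$
\Big|\int e^{i\xi^\top\theta-\rho|\theta|^2}w\phi\,d\mu\Big|\ge e^{-2\rho\eta}.
$$
The integral on the left equals $\mathbb E\,H_\phi(i\xi+i\sqrt{2\rho}\,\Xi)$, where $\Xi$ is a standard Gaussian vector in $\mathbb R^p$. On $i\mathbb R^p$ we have $|H_\phi|\le\|w\|_\infty$. For a large constant $C_2$, the event $\sqrt{2\rho}\,|\Xi|>C_2\rho$ therefore contributes at most $\frac12e^{-2\rho\eta}$. Consequently, with $R=C_3\sqrt s$ and $C_3\ge2$ large enough, there is $u\in\mathbb R^p$ such that
$$
|u|\le R\qquad\text{and}\qquad|H_\phi(iu)|\ge e^{-R}. \tag{9}
$$

*Step 3: continuation to $E$.* Let $H_m$ be the Taylor polynomial of $H_\phi$ at zero, of total degree $m\ge1$, and let $a_0=\max|\theta|$. Summing the exponential series gives
$$
|H_\phi(z)-H_m(z)|\le\|w\|_\infty(ea_0|z|/m)^m\qquad\text{whenever }m\ge2ea_0|z| .
$$
There is also a constant $C_E\ge1$ such that
$$
\sup_{|z|\le R}|H_m(z)|\le(C_ER)^m\sup\nolimits_E|H_m| .
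$$
To see this, map $E$ onto $[-1,1]^p$ by an affine change of each coordinate, and expand $H_m$ in products of Chebyshev polynomials. There are at most $(m+1)^p$ terms, each of total degree at most $m$ and with coefficient at most $2^p\sup_E|H_m|$ in modulus. The Chebyshev polynomial of degree $l$ is bounded by $(1+2|z|)^l$ on $\mathbb C$, which gives the bound.

Since $E$ is bounded, these estimates and (9) show that, for $m\ge CR$,
$$
e^{-R}\le(C_ER)^m\sup\nolimits_E|H_\phi|+C(CR/m)^m .
$$
Take $m=\lceil C_4R\rceil$, with $C_4$ so large that the last term is at most $e^{-R}/2$. Then $\sup_E|H_\phi|\ge e^{-CR\ln R}$, which is (7).

Finally, $P^*$ and $P_{1/2}$ are the time-one operators of the diffusions with generators $-A-\beta\cdot\nabla$ and $\mathcal L/2$. Both satisfy Assumption 1, the second with a rescaled metric, and both have stationary law $\mu$. The same proof applies to them. ∎

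**Proof of Lemma 8.** The hidden chain is uniformly ergodic, since it is either finite, irreducible and aperiodic, or has a continuous positive transition density on a compact space.

Fix the lag $i\in\{1,2\}$. Let $\xi_t$ be the centred version of $K(\cdot-Y_t)\otimes K(\cdot-Y_{t+i})$ in $L^2(\mathbb R^{2d})$, so that $\|\xi_t\|_2\le2$. Let $\mathcal F_m=\sigma(X_t,Y_t:t=1,\ldots,m)$, with $\mathcal F_0$ trivial. For $t\le m-3$, the variable $\xi_t$ is $\mathcal F_{m-1}$-measurable. For $t>m$, uniform ergodicity gives $\|\mathbb E[\xi_t\mid\mathcal F_m]\|_2\le Ce^{-c(t-m)}$.

Hence the Hilbert-valued martingale $\mathbb E[\sum_{t=1}^n\xi_t\mid\mathcal F_m]$, $0\le m\le n+2$, has increments bounded by a constant $C$. By Theorem 3.5 of Pinelis (1994), the norm of its terminal value exceeds $nu$ with probability at most $2\exp(-n^2u^2/(2C^2(n+2)))$. The Hilbert–Schmidt norm of an integral operator equals the $L^2$ norm of its kernel, so the lemma follows. ∎
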